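# Global optimization with unknown Lipschitz constants for problems with many smooth non-convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study black-box global optimization in an $N$-dimensional cube under $m$ non-convex constraints. Each function has Lipschitz derivatives up to order $r-1$, $r\ge2$, with a constant (norm) of its own, and one trial gives the exact values of all functions. The task is to find a feasible point that is, within relative accuracy $\delta$, as good as every point satisfying each constraint with a reserve of $\delta$ times its constant. With known constants, the worst-case number of trials has order $\delta^{-N/r}$. We prove that with unknown constants and unrestricted $m$ the exact order is $\delta^{-2N/(r+2)}$, for deterministic and randomized methods alike. Given lower and upper estimates of each constant with ratio $\kappa$, the order is $\delta^{-N/r}+\min\{m,(\kappa/\delta)^{N/r},\delta^{-2N/(r+2)}\}$, up to a logarithmic factor that arises only for $m$ near $\delta^{-N/r}$. For partially defined functions with smooth extensions, computed in turn until the first violation, a randomized algorithm attains the order $\delta^{-2N/(r+2)}$ up to a logarithmic factor.

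## 1 Introduction

The subject of this paper is the global minimization of a black-box function under non-convex black-box constraints. In such problems a trial is usually a run of a simulation, so the cost of a method is measured by the number of trials. One run may produce very many constraint values, for instance a stress in every element of a structure. The constraints can then outnumber the affordable trials, and each has its own scale and its own Lipschitz constant.

These constants are seldom known. Three ways of doing without them are in common use:

- estimating them from the trials, globally [7, 12, 15] or locally [13];
- working with all possible values at once [5];
- using a low and a high estimate together, as proposed by Strongin, Barkalov and Bevzuk [14].

The method of [14] is built on the index scheme [15]. It treats every constraint separately and gives it a reserve equal to $\delta$ times its estimated constant. The paper [14] contains a convergence theorem and experiments in which the second estimate saves trials. This raises a question about all methods: how many trials does ignorance of the constants cost, and how much of that cost can a pair of estimates remove?

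The classical theory suggests that the cost is nil. For functions of smoothness $r$ with a known constant, accuracy $\delta$ requires about $\delta^{-N/r}$ trials [9, 10]. Vinod, Israel and Topcu [17] obtain the corresponding order for constrained problems with $r=2$ and known constants. In the absence of constraints the constant is not needed, since one can minimize an interpolant built on a grid (see [3] for related results on kernel methods). For merely Lipschitz constraints it is not needed either, since a grid with step of order $\delta$ has a feasible node near every reserved point. To our knowledge, the order for smoother constraints with individually unknown constants has not been determined.

We show that for $r>2$ it differs from the classical one. If the number of constraints is unrestricted and each trial returns all values, the worst-case number of trials has order
$$\delta^{-2N/(r+2)}.$$
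Thus every derivative beyond the second counts only as half a derivative, and for large $r$ the number of trials is nearly squared. We also find how the order depends on the number of constraints and on the ratio of two given estimates. For partially defined functions with smooth extensions, a randomized method attains the same exponent.

The main difficulty is that a trial point must retreat from each modelled boundary by more than the unknown error of that model. We construct, in each small cube, a single point that does this for all constraints at once whenever the cube contains a reserved point. The construction uses several known tools: interpolation of nearly minimal norm [16], convexification by a quadratic term [8], and centers of gravity [2, 6]. For partially defined functions we add random sampling in the spirit of Clarkson [4]. A related model, in which a trial reveals only the number of a violated linear constraint, is studied in [1].

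The paper is organized as follows. Section 2 states the problem. Section 3 presents the algorithm and bounds its number of trials. Section 4 proves the lower bounds and the dependence on the available estimates. Section 5 treats partially defined functions, and Section 6 concludes.

## 2 Reserved Solutions and Estimates of the Constants

Consider the problem
$$\min\{\varphi(y):\ y\in D,\ g_j(y)\le0,\ 1\le j\le m\},\qquad D=[0,1]^N, \tag{1}$$
and write $g_{m+1}=\varphi$. All functions belong to a known normed space $F$ of differentiable functions on $D$ such that
$$|g(y)|\le\|g\|,\quad |g(y)-g(y')|\le\|g\|\,|y-y'|,\quad |\nabla g(y)-\nabla g(y')|\le\|g\|\,|y-y'|. \tag{2}$$
Distances are Euclidean. We call $L_j=\|g_j\|$ the *constant* of $g_j$. The main example is the space $F_r$ with integer $r\ge2$. Its norm is the least number that bounds $|g|$ and is a Lipschitz constant of $g$ and of its derivatives up to order $r-1$.

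For $0<\delta<1$, the set of *reserved points* is
$$R_\delta=\{z\in D:\ g_j(z)\le-\delta L_j,\ 1\le j\le m\}. \tag{3}$$
This is the rule for reserves of [14, 15], written with the true constants. The set $R_\delta$ does not change when the constraints are multiplied by different positive numbers. A *$\delta$-solution* is a feasible point $y$ with
$$\varphi(y)\le\varphi(z)+\delta L_{m+1}\quad\text{for all } z\in R_\delta. \tag{4}$$
An algorithm must return a $\delta$-solution whenever $R_\delta\neq\emptyset$.

Until Section 5, a trial at $y$ returns the exact values $g_1(y),\dots,g_{m+1}(y)$. Only trials are counted, and auxiliary computations are assumed exact. An algorithm may also be given *dual estimates* with ratio $\kappa\ge1$, that is, numbers $\ell_j$ with
$$\ell_j\le L_j\le\kappa\ell_j,\qquad 1\le j\le m+1. \tag{5}$$
The value $\kappa=\infty$ means that no estimates are given.

Let $n^{\rm det}(\delta,m,\kappa)$ be the least $n$ such that some deterministic algorithm solves every such problem with at most $n$ trials. Define $n^{\rm ran}(\delta,m,\kappa)$ likewise for randomized algorithms that succeed on each problem with probability at least $1/2$.

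For a finite set $X\subset D$ put
$$e(X)=\sup\{\max_D|g|:\ \|g\|\le1,\ g=0\text{ on }X\}.$$
Let $\mathcal Q_q$ be the partition of $D$ into $q^N$ closed cubes of side $1/q$. We say that $F$ has *order* $r$, where $r\ge2$ is real, if there is $B\ge1$ such that the following holds for every integer $q\ge1$.

**(a)** Some set $X$ has $|X|\le Bq^N$ and $e(X)\le Bq^{-r}$.

**(b)** For each $Q\in\mathcal Q_q$ there is $\psi_Q\in F$ with $\|\psi_Q\|\le Bq^r$, supported in the interior of $Q$ and equal to $1$ on the concentric cube of half the side.

**(c)** Every polynomial of degree at most two with absolute value at most $N+1$ on $D$ belongs to $F$ and has norm at most $B$.

The space $F_r$ has order $r$: (a) follows from piecewise polynomial interpolation, (b) from rescaling a fixed smooth bump, and (c) from finite dimensionality.

The Sobolev space $W^s_p(D)$ with $1<p<\infty$ and $r=s-N/p>2$ also has order $r$, once its norm is rescaled to satisfy (2). Here (a) follows from the theorem that $n$ values recover a function of the unit ball with uniform error $O(n^{-s/N+1/p})$ [11]. This covers the native spaces of Matérn kernels of smoothness $r>2$.

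## 3 Global Search Algorithm with Dual Estimates of the Constants

The algorithm has two stages. The first builds models of the functions and the second searches with them. We begin with the second stage, which will be used again in Section 5.

Fix $q$. Suppose that on some cubes $Q\in\mathcal Q_q$, called *active*, we have differentiable models $P_1,\dots,P_{m+1}$, which may depend on $Q$. Let $\mu_j$ be the Lipschitz constant of $\nabla P_j$ on $Q$. Assume that
$$|P_j-g_j|\le\eta L_j\ \text{ on }Q,\qquad \mu_j\le AL_j, \tag{6}$$
where the known numbers $A\ge1$ and $\eta$ satisfy
$$8AN(2N+1)\,\eta\le\min\{\delta,\ q^2\delta^2\}. \tag{7}$$
Put
$$\epsilon_j=\frac{\delta\mu_j}{2A},\qquad \theta=\frac{\min\{1,q^2\delta\}}{2AN},\qquad \beta=\frac1{2N+1}.$$
Then $\theta\le1/2$, and (7) says exactly that $\eta\le\beta\theta\delta/4$. In particular $\eta\le\delta/4$, so
$$P_j(z)\le-\delta L_j/2\le-\epsilon_j\qquad\text{for } z\in R_\delta\cap Q,\ j\le m. \tag{8}$$

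Two estimates of $L_j$ appear here. The lower estimate $\mu_j/A$ is always valid and determines the reserve $\epsilon_j$. The upper estimate $-2P_j(z)/\delta$ is valid at any reserved point $z$, whose position is unknown. The next statement gives a trial point whose margin is proportional to this upper estimate.

**Statement 1.** Let $J\le m$, and let (6) hold on $Q$ for $j\le J$. Let $Z\subset Q$ be a set on which $P_j\le-\epsilon_j$ for all $j\le J$. Suppose that $u\in Z$, $z\in R_\delta\cap Q$, and that a point $w$ satisfies
$$v:=w-\frac{z-w}{2N}\in\operatorname{conv}Z. \tag{9}$$
Then $x=(1-\theta)u+\theta w$ satisfies $g_j(x)\le-\eta L_j$ for all $j\le J$.

*Proof.* The function $P_j(y)+\frac12\mu_j|y-u|^2$ is convex on $Q$. Its quadratic term is nonnegative, vanishes at $u$, and is at most $\mu_jN/(2q^2)$ on $Q$. Moreover, $\theta\mu_jN/(2q^2)\le\epsilon_j/2$. Hence, whenever $w=\sum_i\alpha_iy_i$ is a convex combination of points of $Q$, Jensen's inequality gives
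$$P_j(x)\le(1-\theta)P_j(u)+\theta\sum_i\alpha_iP_j(y_i)+\frac{\epsilon_j}2. \tag{10}$$

By (9), $w=\beta z+(1-\beta)v$, and $v$ is a convex combination of points at which $P_j\le0$. Also $(1-\theta)P_j(u)\le-\epsilon_j/2$. Therefore (10) and (8) yield
$$P_j(x)\le\theta\beta P_j(z)\le-\theta\beta\delta L_j/2\le-2\eta L_j .$$
The claim now follows from (6). ∎

Condition (9) can be met for all $z\in Z$ at once. The Minkowski–Radon theorem [2] states that if $K\subset\mathbb R^N$ is compact and convex, and $w$ is its center of gravity taken in its affine hull, then
$$w-\tfrac1N(K-w)\subset K. \tag{11}$$

For an active cube and a level $t$, define the compact set of candidates
$$Z_Q(t)=\{y\in Q:\ P_j(y)\le-\epsilon_j\ (j\le m),\ P_{m+1}(y)\le t\}.$$
The search starts with $t=+\infty$ and proceeds as follows.

**Step 1.** If $Z_Q(t)$ is empty for every active cube, stop.

**Step 2.** Among all active cubes $Q$ and points $u\in Z_Q(t)$, choose a pair with the least value $a=P_{m+1}(u)$. Let $b$ be the maximum of $P_{m+1}$ on this set $Z_Q(t)$.

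**Step 3.** Let $w$ be the center of gravity of $\operatorname{conv}Z_Q(t)$. Make a trial at $x=(1-\theta)u+\theta w$.

**Step 4.** If $x$ is infeasible, make $Q$ inactive. If $x$ is feasible, put $t=(a+b)/2$.

**Step 5.** Stop if $\lceil\log_2(16/\delta)\rceil$ feasible trials have been made. Otherwise go to Step 1.

The output is the last feasible trial point, if there is one.

**Statement 2.** Under (6) and (7), the search makes at most $q^N+\lceil\log_2(16/\delta)\rceil$ trials. If a point $z\in R_\delta$ lies in an initially active cube, the search returns a feasible point $x$ with $\varphi(x)\le\varphi(z)+\delta L_{m+1}$.

*Proof.* Each infeasible trial removes a cube, which gives the bound on the number of trials.

Write $L=L_{m+1}$. During the search $t$ does not increase and $a$ does not decrease. Inequality (10) holds for $j=m+1$ as well, and $\theta\le1/2$. So, after a feasible trial at $x$, the new level satisfies
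$$\varphi(x)\le t+\delta L/4+\eta L. \tag{12}$$

At the first feasible trial, $b-a\le2(1+\eta)L\le4L$. After each feasible trial, $t-a=(b-a)/2$, and this number bounds all later values of $b-a$. Hence $t-a\le2^{2-k}L$ after the $k$th feasible trial. If the search stops at Step 5, then $t-a\le\delta L/4$.

Let $Q$ be an initially active cube containing $z$, and let $P_{m+1}$ be its model. We claim that the final level satisfies
$$t\le P_{m+1}(z)+\delta L/4. \tag{13}$$
This is clear if $P_{m+1}(z)>t$. Otherwise, by (8), the point $z$ was a candidate in $Q$ throughout the search. By (11) and Statement 1, every trial chosen from $Q$ was feasible, so $Q$ stayed active. The search therefore stopped at Step 5, and $P_{m+1}(z)\ge a\ge t-\delta L/4$. This proves (13).

In particular, $t$ is finite, so a feasible trial was made. From (12), (13) and (6) we obtain $\varphi(x)\le\varphi(z)+\delta L/2+2\eta L\le\varphi(z)+\delta L$. ∎

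It remains to describe the first stage. Make trials at all points of a set $X$. For each $j$, choose $P_j\in F$ that agrees with $g_j$ on $X$ and whose norm is at most twice the infimum over all such functions. If this infimum is zero, the data vanish by (2), and we take $P_j=0$. Declare all cubes active.

**Theorem 1.** Let $F$ be any space satisfying (2), and let $X$ and $q$ satisfy
$$48N(2N+1)\,e(X)\le\min\{\delta,\ q^2\delta^2\}.$$
For any number of constraints, and without any given estimates of the constants, the algorithm makes at most
$$|X|+q^N+\lceil\log_2(16/\delta)\rceil$$
trials and returns a $\delta$-solution whenever $R_\delta\ne\emptyset$.

*Proof.* Since $g_j$ is itself an interpolant, $\mu_j\le\|P_j\|\le2L_j$. The difference $g_j-P_j$ vanishes on $X$ and has norm at most $3L_j$. Thus (6) and (7) hold with $A=2$ and $\eta=3e(X)$, and Statement 2 applies. ∎

**Note 1.** In every space satisfying (2), unknown constants cost at most a squaring of the accuracy. Indeed, suppose that a deterministic method minimizes every function of the unit ball of $F$, without constraints, to accuracy $\varepsilon$ in $n$ trials. Its trial points and its output for the zero function form a set with $e(X)\le\varepsilon$. If $\varepsilon=\delta^2/(48N(2N+1))$, then Theorem 1 with $q=1$ solves (1) in $n+2+\lceil\log_2(16/\delta)\rceil$ trials.

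**Note 2.** The proofs in this section do not use the finiteness of the family of constraints. Theorem 1 therefore also holds for semi-infinite problems in which a trial returns the whole family of values.

## 4 Minimal Number of Trials

Put
$$\Psi(m)=\delta^{-N/r}+\min\left\{m,\ \Big(\frac\kappa\delta\Big)^{N/r},\ \delta^{-2N/(r+2)}\right\},\qquad \Lambda=1+\frac{\ln(1/\delta)}{\ln(2+m\delta^{N/r})}.$$

**Theorem 2.** Let $F$ satisfy (2) and have order $r\ge2$. There are $c,C,\delta_0>0$, depending only on $N$, $r$ and $B$, such that for all $\delta\le\delta_0$, $m\ge1$ and $1\le\kappa\le\infty$,
$$c\,\Psi(m)\le n^{\rm ran}(\delta,m,\kappa)\le n^{\rm det}(\delta,m,\kappa)\le C\,\Psi(\Lambda m). \tag{14}$$
In particular, if $m\ge\delta^{-2N/(r+2)}$ and no estimates are given, both quantities have exact order $\delta^{-2N/(r+2)}$.

*Proof.* We prove three upper bounds, one for each term of the minimum, and then two lower bounds. For the upper bounds, take $X$ from (a) and the interpolants $P_j$ of Section 3. They satisfy (6) on all of $D$ with $A=2$ and $\eta=3Bq^{-r}$.

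*1. No estimates.* Since $2r/(r+2)\ge1$, the condition of Theorem 1 holds for some $q\le C\delta^{-2/(r+2)}$. Hence $n^{\rm det}\le C\delta^{-2N/(r+2)}$.

*2. Given dual estimates.* Let $\kappa<\infty$, and take the least $q$ with $\eta\le\delta/(2\kappa)$. By (5) and (6), the set $\{y: P_j(y)\le-\delta\ell_j/2,\ j\le m\}$ contains $R_\delta$ and consists of feasible points. A minimizer of $P_{m+1}$ on this set satisfies (4), because $2\eta\le\delta$. Hence $n^{\rm det}\le C(\kappa/\delta)^{N/r}$.

*3. Few constraints.* Take the least $q$ such that $q^N\ge m$ and $\lambda:=\delta/(2\eta)\ge2$. Start with the reserves $\epsilon_j=\delta\|P_j\|/4$. Make a trial at a minimizer $x$ of $P_{m+1}$ on $\{y: P_j(y)\le-\epsilon_j,\ j\le m\}$. If $x$ is feasible, return it. Otherwise multiply the reserve of one violated constraint by $\lambda$ and repeat.

The inequality $\epsilon_j\le\delta L_j/2$ holds initially. It is preserved, since $g_j(x)>0$ and $P_j(x)\le-\epsilon_j$ imply $\epsilon_j<\eta L_j$. Thus the searched set always contains $R_\delta$, and a returned point satisfies (4).

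If $z\in R_\delta$, then $\|P_j\|\ge|P_j(z)|\ge\delta L_j/2$, so the initial reserve is at least $\delta^2L_j/8$. A constraint with $L_j=0$ is never violated. Therefore each reserve is multiplied at most $\log_\lambda(4/\delta)$ times. Finally, $q^N\le C(\delta^{-N/r}+m)$ and $\lambda\ge\max\{2,\ \delta m^{r/N}/(6B)\}$. Hence $n^{\rm det}\le C(\delta^{-N/r}+\Lambda m)$, and the upper bound in (14) follows.

*4. A counting principle.* Suppose that we have a reference problem and, for every $Q\in\mathcal Q_q$, a problem $\Pi_Q$ with $R_\delta\ne\emptyset$, such that:

- the same estimates (5) are valid for all $\Pi_Q$;
- the functions of $\Pi_Q$ agree with those of the reference problem outside the interior of $Q$;
- all $\delta$-solutions of $\Pi_Q$ lie in the interior of $Q$.

Then
$$n^{\rm ran}\ge q^N/2-1. \tag{15}$$
To see this, fix the random choices of an algorithm with at most $n$ trials and run it on the reference problem with these estimates. The trial points and the output, if any, meet the interiors of at most $n+1$ cubes. For every other cube $Q$, the run on $\Pi_Q$ is identical and fails. The success probability averaged over $Q$ is therefore at most $(n+1)/q^N$, which gives (15).

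*5. The classical lower bound.* Let all constraints equal $-1$. Take $\varphi=0$ in the reference problem and $\varphi=-\psi_Q/\|\psi_Q\|$ in $\Pi_Q$. The constants of $\Pi_Q$ do not depend on $Q$. If $B\delta q^r<1$, then $R_\delta=D$, and every $\delta$-solution has $\varphi<0$. So (15) gives $n^{\rm ran}\ge c\delta^{-N/r}$ for small $\delta$, even when $\kappa=1$. This already proves the lower bound in (14) if $\kappa<B$.

*6. The new lower bound.* Let $\kappa\ge B$, and put $B_1=256(N+2)B^2$. Let $q$ be the largest positive integer such that
$$(2N+1)q^N\le m,\qquad B_1\delta q^r\le\kappa,\qquad B_1\delta^2q^{r+2}\le1. \tag{16}$$
If no such integer exists, the minimum in $\Psi(m)$ is bounded by a constant and part 5 suffices. Otherwise $q^N$ is at least a constant times this minimum, and it remains to verify (15).

Put $h=\sqrt{B\delta}$. Since $r\ge2$, the last inequality of (16) gives $h\le1/(4q)$. Denote by $y_Q$ the center of $Q$. All our problems have $\varphi=0$ and contain the $N(q+1)$ constraints
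$$g_{i,l}(y)=\Big(\frac1{2q}-h\Big)^2-\Big(y_i-\frac lq\Big)^2\le0,\qquad 1\le i\le N,\quad 0\le l\le q .$$
These confine $y$ to the small cubes $I_Q$ with centers $y_Q$ and side $2h$. Their norms are at most $B$ by (c), and at every center
$$g_{i,l}(y_Q)\le h^2-h/q\le-h^2=-B\delta .$$

The reference problem has one further constraint for each cube:
$$g_Q(y)=-B\delta-|y-y_Q|^2+(N+2)B\delta\,\psi_Q(y)\le0 .$$
The problem $\Pi_Q$ is obtained by deleting the last term from the single constraint $g_Q$. By (16) there are at most $m$ constraints, and we repeat $g_{1,0}$ to have exactly $m$.

On $I_Q$ we have $\psi_Q=1$ and $|y-y_Q|^2\le NB\delta$. So the unmodified $g_Q$ is positive on $I_Q$. Consequently, all feasible points of $\Pi_Q$ lie in $I_Q$.

Next, $y_Q$ is a reserved point of $\Pi_Q$. The constraints $g_{i,l}$ were checked above. The modified constraint has norm at most $B$ and equals $-B\delta$ at $y_Q$. For $Q'\ne Q$, conditions (b), (c) and (16) give
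$$\delta\|g_{Q'}\|\le B\delta+(N+2)B^2\delta^2q^r\le B\delta+q^{-2}\le-g_{Q'}(y_Q).$$

Finally, consider the estimates. With or without its last term, $g_Q$ has gradient $-2(y-y_Q)$ near $y_Q$, so its norm is at least $2$ by (2). Its norm is at most $B+(N+2)B^2\delta q^r\le2\kappa$. Thus $\ell=2$ is a valid estimate for all these constraints in all problems. The remaining functions do not depend on $Q$, and we supply their exact norms. All conditions of part 4 hold, which completes the proof. ∎

**Note 3.** The two sides of (14) never differ by more than $O(\ln(1/\delta))$. They have the same order if $m\le\delta^{-N/r}/\ln(1/\delta)$, and also if $m\ge\delta^{-\alpha}$ for a fixed $\alpha>N/r$.

**Note 4.** Let $r>2$ and $m\ge\delta^{-2N/(r+2)}$. By Theorem 2, given dual estimates reduce the order of the number of trials if and only if
$$\kappa=o\big(\delta^{-(r-2)/(r+2)}\big).$$
Estimates with a larger ratio are worth no more than those obtained from the trials in Section 3.

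**Note 5.** The lower bounds remain valid when trials also return derivatives. Indeed, $\Pi_Q$ agrees with the reference problem near every point outside the interior of $Q$.

## 5 Index Algorithm for Partially Defined Functions

We now pass to the trials of the index scheme [14, 15]. The *index* $\nu(y)$ is the number of the first constraint violated at $y$, or $m+1$ if $y$ is feasible. A trial returns only the values $g_1(y),\dots,g_{\nu(y)}(y)$ computed before it stops, and we use all of them.

As in the convergence theory of that scheme, the functions are assumed to have extensions to $D$. Here the extensions belong to $F_r$ with integer $r\ge2$, and the unknown constants $L_j$ are their norms. The lower bounds of Theorem 2 still apply, since a trial now gives less information.

The search of Section 3 uses only the feasibility of its trial points, so only the first stage has to be replaced. Let
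$$T=\{i/(r-1):\ i\in\mathbb Z_{\ge0}^N,\ i_1+\dots+i_N\le r-1\}\subset D .$$
Interpolation on $T$ by polynomials of degree at most $r-1$ is uniquely solvable. Put $\sigma=q^{-r}/\sqrt N$. A *probe* at $x$ consists of trials at the points $(1-\sigma)x+\sigma\xi$, $\xi\in T$. These points lie in $D$, within distance $q^{-r}$ of $x$. Let $\bar\nu(x)$ be the least of their indices.

**Statement 3.** There is $A=A(N,r)\ge1$ with the following property. If $x\in Q\in\mathcal Q_q$ and $j\le\bar\nu(x)$, then the polynomial $P_j$ of degree at most $r-1$ interpolating $g_j$ at the probe points satisfies (6) on $Q$ with $\eta=Aq^{-r}$.

*Proof.* Below, $C$ depends only on $N$ and $r$. Let $x_0=(1-\sigma)x$, and let $\tau$ be the Taylor polynomial of $g_j$ of degree $r-1$ at $x_0$. Then $|g_j(y)-\tau(y)|\le CL_j|y-x_0|^r$.

The polynomial $\xi\mapsto(P_j-\tau)(x_0+\sigma\xi)$ is bounded by $CL_j\sigma^r$ on $T$, so its coefficients obey a bound of the same form. Hence the coefficients of degree $k$ of $P_j-\tau$, in powers of $y-x_0$, are at most $CL_j\sigma^{r-k}\le CL_jq^{k-r}$ in absolute value.

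On $Q$ we have $|y-x_0|\le2\sqrt N/q$, and the first inequality of (6) follows. The second holds because all coefficients of $\tau$ and of $P_j-\tau$ are bounded by $CL_j$. ∎

Take the least $q$ for which $\eta=Aq^{-r}$ satisfies (7). Then $q\le C\delta^{-2/(r+2)}$. For a failure probability $\gamma\in(0,1)$ put
$$c_N=\tfrac12(2N)^{-N},\qquad k=\big\lceil 8Nc_N^{-1}\ln(4\sqrt N/\delta)+8\ln(1/\gamma)\big\rceil .$$
Each cube $Q\in\mathcal Q_q$ is processed as follows.

**Step 1.** Put $J=0$ and $Z=Q$.

**Step 2.** If $Z$ has volume zero, or if $k$ probes have been made for this cube, abandon the cube.

**Step 3.** Let $w$ be the center of gravity of $K=\operatorname{conv}Z$. Draw $u$ uniformly from $Z$, and make a probe at $x(u)=(1-\theta)u+\theta w$.

**Step 4.** Build the models $P_j$ for $J<j\le\bar\nu(x(u))$, keeping the earlier ones. Replace $J$ by $\max\{J,\bar\nu(x(u))\}$.

**Step 5.** If $J=m+1$, declare the cube active and finish with it. Otherwise put $Z=\{y\in Q: P_j(y)\le-\epsilon_j,\ j\le J\}$ and go to Step 2.

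Then the search of Section 3 is run on the active cubes.

**Theorem 3.** Let the partially defined functions have extensions in $F_r$, $r\ge2$, and let $R_\delta\ne\emptyset$. For any number of constraints, and without any given estimates of the constants, the index algorithm returns a $\delta$-solution with probability at least $1-\gamma$. It makes at most
$$C(N,r)\,\delta^{-2N/(r+2)}\ln\frac2{\delta\gamma}$$
trials.

*Proof.* The first stage makes at most $q^Nk|T|$ trials, and Statement 2 bounds the rest.

Let $z$ minimize $\varphi$ on the compact set $R_\delta$, and fix a cube $Q$ containing $z$. By Statements 2 and 3, it suffices to show that $Q$ is abandoned with probability at most $\gamma$.

If $y\in Q$ and $|y-z|\le\delta/4$, then $P_j(y)\le(\eta-3\delta/4)L_j\le-\epsilon_j$ for every constraint model built so far. So $Z$ always contains $z+\frac{\delta}{4\sqrt N}(Q-z)$. The quantity
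$$V=\frac{\operatorname{vol}Z\cdot\operatorname{vol}K}{(\operatorname{vol}Q)^2}$$
therefore starts at $1$, never increases, and stays at least $(\delta/(4\sqrt N))^{2N}$.

Call a probe *good* if the set
$$W=\{u'\in Z:\ \bar\nu(x(u'))\le\bar\nu(x(u))\}$$
has at least half the volume of $Z$. This happens whenever $\bar\nu(x(u))$ is at least its smallest median. So, conditionally on the past, each probe is good with probability at least $1/2$.

We claim that a good probe either makes $Q$ active or multiplies $V$ by at most $1-c_N$. Suppose that it does not make $Q$ active, and denote the updated objects by $J'\le m$, $Z'$ and $K'=\operatorname{conv}Z'$. Put $v=w-(z-w)/(2N)$, where $w$ is the center used in this probe. There are two cases.

1. Let $v\in K'$. Statement 1, applied to $Z'$, gives $g_j(x(u'))\le-\eta L_j$ for all $u'\in Z'$ and $j\le J'$. The points of a probe at $x(u')$ lie within distance $q^{-r}\le\eta$ of it, so $\bar\nu(x(u'))>J'\ge\bar\nu(x(u))$. Thus $Z'$ does not meet $W$, and $\operatorname{vol}Z'\le\frac12\operatorname{vol}Z$.

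2. Let $v\notin K'$. Move the origin to $w$ and put $S=K\cap(-K)$. By (11), $S\supset K/N$ and $v\in K/2$. Hence $v+S/2$ lies in $K$ and has volume at least $(2N)^{-N}\operatorname{vol}K$. The convex set $K'$ cannot contain two points symmetric about $v$, so it misses at least half of $v+S/2$. Thus $\operatorname{vol}K'\le(1-c_N)\operatorname{vol}K$.

This proves the claim. If $Q$ is abandoned, then $k$ probes were made, and at most $2Nc_N^{-1}\ln(4\sqrt N/\delta)\le k/4$ of them were good. Count the probes left unused after activation as good. The number of good probes then stochastically dominates a binomial variable with parameters $k$ and $1/2$. By Hoeffding's inequality, the probability of abandonment is at most $e^{-k/8}\le\gamma$. ∎

## 6 Conclusion

We have determined the worst-case cost of not knowing the constants of many smooth non-convex constraints, when each reserve is proportional to its own constant. For $r>2$ and an unrestricted number of constraints, the exponent of $1/\delta$ rises from $N/r$ to $2N/(r+2)$. Up to logarithmic factors, the loss begins when the constraints outnumber the trials needed with known constants. Given lower and upper estimates reduce the new order exactly when their ratio is small compared with $\delta^{-(r-2)/(r+2)}$. The exponent $2N/(r+2)$ is also attainable, by a randomized method, for partially defined functions with extensions in $F_r$.

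Two logarithmic gaps remain: the factor $\Lambda$ in Theorem 2 for $m$ near $\delta^{-N/r}$, and the logarithm in Theorem 3. All results count trials with exact values. An economical implementation of the auxiliary computations and a version for inexact values are left for further work.
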